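# $L^p$ Convergence and Divergence of the SART in Limited-Angle Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Wang proved that the simultaneous algebraic reconstruction technique (SART) converges for finite systems with non-negative coefficients. Their proof uses a weighted Euclidean norm, although the SART weights make projection and back-projection contractive in every $L^p$. We ask in which of these norms the iteration converges. We answer this for the continuous parallel-beam model on a disc, with exact data, all views used in each step, and a constant relaxation parameter in $(0,2)$. With the complete angular range, the SART converges in $L^p$ for $1\le p<\infty$, and uniformly for continuous images. With any shorter interval of angles, it converges in $L^p$ for all $L^p$ images only if $p=2$. The largest amplification of the $L^p$ error during the first $k$ steps is then $k^{\max(0,\,|1-2/p|-1/2)+o(1)}$, which is $k^{1/2+o(1)}$ in the maximum norm. Averaging the iterates with geometric weights reduces the amplification to $k^{o(1)}$, but does not make it bounded for $p\ne2$.

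## 1 Introduction

In electron tomography, tomosynthesis and many industrial scans, an object can be viewed only from a limited range of directions. Such data are often reconstructed iteratively, for instance by the SART of Andersen and Kak [1]. Jiang and Wang [2] studied the form in which each step uses all views, also known as SIRT. They proved its convergence for finite systems with non-negative coefficients; see also [3, 4]. Convergence in Hilbert space follows from a theorem of Bialy [5], and the continuous form of the SART weights is described in [6].

These results rest on a weighted Euclidean norm, which controls the error at a pixel only up to a factor that grows with the resolution. However, the key step in [2] is Jensen's inequality for $t^2$, and it applies equally to $|t|^p$. It shows that the normalized projection and back-projection are contractions between weighted $L^p$ spaces for every $p$. It is therefore natural to ask whether the SART converges in $L^p$, and in particular uniformly, when the resolution is unlimited.

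We know of no earlier answer. The limited-angle theory of Davison [7] and Louis [8], which builds on Slepian's work [9], is an $L^2$ theory. There are $L^p$ error bounds for filtered back-projection with complete data [10], and Banach space versions of the Landweber method that change the iteration [11]. The closest result in spirit is that prolate spheroidal expansions of band-limited functions converge in $L^p$ exactly for $4/3<p<4$ [12].

We will treat exact parallel-beam data on a disc. For a complete scan the answer is positive. For every shorter interval of angles it is negative for all $p\neq2$. We will also find the exact growth exponent of the worst-case error, which is positive precisely outside $4/3\le p\le4$. In § 2, we set up the model and estimate some elementary operators. In § 3, we prove upper and lower resolvent bounds. In § 4, we relate the iteration to Fefferman's disc multiplier theorem [13] and prove the main result, Theorem 4.5.

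## 2 Preliminaries

Let $D\subset\mathbf R^2=\mathbf C$ be the unit disc with measure $dx/\pi$, and let $e_\theta=(\cos\theta,\sin\theta)$. The imaging system is $Af=b$, where $Af(\theta,t)$ is the integral of $f$ over the chord $x\cdot e_\theta=t$. We assume the following.

- The views fill the interval $|\theta|\le\varphi/2$, where $0<\varphi\le\pi$.
- The data are exact, and $\omega\in(0,2)$ is constant.

The row sums of $A$ are the chord lengths, and its column sums equal $\varphi$. With $W=(2\sqrt{1-t^2})^{-1}$ and $V=\varphi$, the SART is
$$f^{(k+1)}=f^{(k)}+\omega V^{-1}A^*W(b-Af^{(k)}).\tag{1}$$
Let $E_\theta$ be the orthogonal projection that averages over the chords normal to $e_\theta$. Then
$$f^{(k)}-f=S_k(f^{(0)}-f),\qquad S_k=(I-\omega P)^k,\qquad P=\frac1\varphi\int_{-\varphi/2}^{\varphi/2}E_\theta\,d\theta.\tag{2}$$
For $\operatorname{Re}z>0$ and $t=z/(z+\omega)$ we have, on $L^2$,
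$$(I+zP)^{-1}=(1-t)\sum_{l\ge0}t^lS_l.\tag{3}$$
Thus $T_k=(I+kP)^{-1}$ is the error operator of an average of the iterates with geometric weights. It is also that of Tikhonov regularization with the SART weights.

We write $\|\cdot\|_p$ for norms of functions and of operators. By symmetry, $S_k$ and $T_k$ have the same norms for $p$ and its conjugate $p'$, and the same norms on $C(\bar D)$ and $L^\infty$. The number $\varepsilon>0$ is small. Constants in $\lesssim$ may depend on $\varphi,\omega,p,\varepsilon$.

The Zernike polynomials are given by
$$\frac1{1-zx-w\bar x+zw}=\sum_{j,m\ge0}z^jw^mZ_{j,m}(x),\qquad |z|,|w|<1.\tag{4}$$
Throughout, $n=j+m=j'+m'$ and $N=n+1$. We have $|Z_{j,m}|\le1$, and the functions $\sqrt N Z_{j,m}$ form an orthonormal basis of $L^2$. Those of degree $n$, indexed by $j=0,\dots,n$, span a space $\mathcal V_n$. We also write $N$ for the operator equal to $n+1$ on $\mathcal V_n$. Rotations of $D$ act by $e^{i(2j-n)\theta}$, and the reflection $x\mapsto\bar x$ acts by the *flip* $j\mapsto n-j$.

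Let $U_{n,\theta}(x)=U_n(x\cdot e_\theta)$, where $U_n(\cos\alpha)=\sin N\alpha/\sin\alpha$. For fixed $\theta$ these functions form an orthonormal basis of the range of $E_\theta$ [15]. By (4),
$$U_{n,\theta}=\sum_{j=0}^n e^{-i(2j-n)\theta}Z_{j,n-j}.\tag{5}$$
Hence, as in [7, 8], $P=cN^{-1}Q$, where $c=\pi/\varphi$ and $Q$ acts on $\mathcal V_n$ by
$$Q_n(j,j')=\frac{\sin((j-j')\varphi)}{\pi(j-j')},\qquad 0<Q_n\le I.\tag{6}$$
If $\varphi=\pi$, then $Q=I$.

We need three further standard facts. First, let $\mathcal T(g)$ act on each $\mathcal V_n$ by the Toeplitz matrix $\hat g(j-j')$ of a $2\pi$-periodic function $g$. The Fourier transform of $Z_{j,m}$ at $\rho e_\theta$ is $2\pi(-i)^n\rho^{-1}\mathrm J_{n+1}(\rho)e^{i(j-m)\theta}$, and Bessel functions of distinct positive orders of equal parity are orthogonal for $d\rho/\rho$. So $\mathcal T(g)$ is the compression to $D$ of the Fourier multiplier $g(2\arg\xi)$. Indicators of sectors are uniformly bounded multipliers by M. Riesz's theorem. Therefore
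$$\|\mathcal T(g)\|_p\lesssim\|g\|_\infty+\operatorname{Var}g,\qquad1<p<\infty.\tag{7}$$
In particular, $Q$ is bounded for these $p$.

Second, a polynomial $f$ of degree at most $2\Lambda$, where $\Lambda\ge1$, satisfies
$$\|f\|_\infty\lesssim\Lambda^{3/p}\|f\|_p,\qquad p=2,4,6,\dots.\tag{8}$$
This follows by applying the Cauchy–Schwarz inequality to the expansion of $f^{p/2}$.

Third, the $Z_{j,m}$ are the zonal functions of the unit sphere of $\mathbf C^2$ [16]. By Young's inequality on that sphere, the operator $Z_{j,m}\mapsto\mu(j,m)Z_{j,m}$ has norm at most $\|\sum N\mu Z_{j,m}\|_1$ on every $L^p$.

Fix a smooth $h$ with $0\le h\le1$, supported in $[-5,5]$ and equal to $1$ on $[-4,4]$. Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{l\in\mathbf Z}\chi(2^{-l}t)=1$ for $t>0$.

**Lemma 2.1.** *Let $\Lambda\ge1$.*

*(a) If $g$ is supported in $[-5,5]$, then $\|g(N/\Lambda)\|_p\lesssim\|g\|_{C^3}$ for $1\le p\le\infty$.*

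*(b) Let $1\le J,J'\le4\Lambda$ and $\alpha,\alpha',\beta\in\mathbf R$. Let $B$ act on $\mathcal V_n$ by*
$$B_n(j,j')=e^{i(\alpha j-\alpha'j'+\beta n)}h(j/J)h(j'/J')h(N/\Lambda)^2,\tag{9}$$
*and put*
$$\tilde\beta=\beta+(\alpha-\alpha')/2,\qquad K=\max(J,J')+JJ'|\sin\tilde\beta|.\tag{10}$$
*Then $\|B\|_p\lesssim\Lambda^\varepsilon K^{1-2/p}(JJ')^{1/p}$ for $2\le p<\infty$.*

*Proof.* Differentiation shows that $\sum Nz^jw^mZ_{j,m}$ is $1-zw$ times the square of (4). By Parseval's identity, the multiplier $z^jw^m$ therefore has norm at most
$$|1-zw|\sum_{j,m}\frac{|z|^{2j}|w|^{2m}}{j+m+1}.\tag{11}$$
For $z=w=e^{(-1+i\xi)/\Lambda}$, this is $O(1+|\xi|)$. Fourier inversion of $e^tg(t)$ gives (a).

For $w=e^{i\beta+(-1+i\xi)/\Lambda}$ and $z=we^{(-1+i\eta)/J}$, the bound (11) is $\lesssim(1+|\xi|+|\eta|+J|\sin\beta|)\log2\Lambda$. Hence the multiplier $e^{i\beta n}h(N/\Lambda)h(j/J)$ has norm $\lesssim(1+J|\sin\beta|)\log2\Lambda$.

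Composing $B$ with rotations on both sides replaces $(\alpha,\alpha',\beta)$ by $(0,0,\tilde\beta)$. The result is a product of two such multipliers with $\mathcal T(g)$ between them, where $\hat g(l)=h(l/(2\max(J,J')))$. By (7), $\|\mathcal T(g)\|_q\lesssim\max(J,J')$ for $1<q<\infty$. Attaching $e^{i\tilde\beta n}$ to the multiplier with the smaller of $J,J'$, we obtain $\|B\|_q\lesssim K\log^22\Lambda$. Also $\|B\|_2\lesssim\sqrt{JJ'}$. Interpolation with $q$ large gives (b). □

## 3 Properties of the SART Resolvent

In this section $\varphi<\pi$, so that $e^{2i\varphi}\ne1$. Let $R_n=(I+sQ_n)^{-1}$. This matrix is symmetric and commutes with the flip. For $s>0$ it is real and $0<R_n\le I$, and we define
$$u(j,m)=\sqrt{\frac s\pi}\sum_{j'=0}^nR_n(j,j')e^{i(j'-j)\varphi},\qquad\kappa_n=\sqrt{R_n(n,n)},\qquad X_n=\frac{u(n,0)}{\kappa_n}.\tag{12}$$
The flip gives $u(m,j)=\overline{u(j,m)}$. The next identities combine the displacement structure of $Q_n$ with the Szegő recursion and the Christoffel–Darboux formula [17].

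**Proposition 3.1.** *Let $s>0$. Then*
$$(j'-j)R_n(j,j')=\operatorname{Im}\big(e^{i(j-j')\varphi}u(j,m)\overline{u(j',m')}\big).\tag{13}$$
*For $m\ge1$, the number $a(j,m)=m^{-1}\operatorname{Im}(e^{-im\varphi}u(j,m)\bar X_n)$ lies in $[-1,1]$, and*
$$u(j,m-1)=u(j,m)-a(j,m)e^{im\varphi}X_n,\qquad R_{n-1}(j,j)=R_n(j,j)-a(j,m)^2.\tag{14}$$
*For $n\ge1$, with $a_n=-n^{-1}\operatorname{Im}(e^{in\varphi}X_n^2)$,*
$$X_{n-1}=(1-a_n^2)^{-1/2}(X_n-a_ne^{-in\varphi}\bar X_n),\tag{15}$$
$$\langle R_nU_{n,-\varphi/2},U_{n,\varphi/2}\rangle=\frac{\pi\operatorname{Im}(e^{iN\varphi}X_n^2)}{sN\sin\varphi}.\tag{16}$$

*Proof.* Let $v=(e^{ij\varphi})_j$ and $\Delta=\operatorname{diag}(j)$. Entrywise, $[\Delta,Q_n]=\pi^{-1}\operatorname{Im}(vv^*)$. Since $[\Delta,R_n]=-sR_n[\Delta,Q_n]R_n$, we obtain (13). Taking $j'=n$ gives $a(j,m)=R_n(j,n)/\kappa_n$, which has modulus at most $1$.

Block inversion gives
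$$R_n(j,j')=R_{n-1}(j,j')+\kappa_n^{-2}R_n(j,n)R_n(n,j'),\tag{17}$$
where $R_{n-1}$ is extended by zeros. This implies (14). For $j=0$ we have $u(0,n)=\kappa_n\bar X_n$, $a(0,n)=\kappa_na_n$ and $\kappa_{n-1}^2=\kappa_n^2(1-a_n^2)$. So (14) becomes (15).

By (5), the left side of (16) equals $\pi t_n/(sN)$, where $t_n=(s/\pi)e^{-in\varphi}v^{\rm tr}R_nv$. This number is real by the flip symmetry. By (17), $e^{i\varphi}t_n-t_{n-1}=e^{iN\varphi}X_n^2$. Taking imaginary parts proves (16). □

For fixed $s$, the limit below is an asymptotic of Fisher–Hartwig type; compare [18]. We also need bounds that are uniform for large $s$, and we derive both from the recursions.

**Proposition 3.2.** *For $s>0$, let $\delta(s)=\pi^{-1}\log(1+s)$ and $M=1+3\delta(s)$. Then $n^{-i\delta(s)/2}X_n$ converges to a non-zero limit, locally uniformly in $s$. There is $C=C(\varphi)$ such that, for $n\ge CM^2$,*
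$$|X_n|^2\le M,\qquad|u(j,n-j)|\le CM^{5/2}\quad(0\le j\le n).$$

*Proof.* Since $X_0\ne0$, (15) shows that no $X_n$ vanishes. For the moment, let $M\ge1$ be arbitrary. Suppose that $|X_n|^2\le M$ for $n_1<n\le n_2$, where $n_1\ge C_0M^2$ and $C_0$ is large. By (15),
$$\log\frac{X_n}{X_{n-1}}=\frac i{2n}\Big(|X_n|^2-e^{-2in\varphi}\frac{\bar X_n^3}{X_n}\Big)+O(M^2/n^2).$$
The factor $\bar X_n^3/(nX_n)$ is $O(M/n)$ and has increments $O(M^2/n^2)$. Summation by parts gives
$$\frac{X_{n_2}}{X_{n_1}}=\exp\Big(\frac i2\sum_{n_1<n\le n_2}\frac{|X_n|^2}n+O(M^2/n_1)\Big).\tag{18}$$
By downward induction, if $|X_{n_2}|^2\le M/2$ for arbitrarily large $n_2$, then $|X_n|^2\le M$ for all $n\ge C_0M^2$.

By (17), $\sum_{l\le n}|X_l|^2=(s/\pi)v^*R_nv\le sN/\pi$. So we may take $M=1+s$. Then (18) shows that $|X_n|^2$ has a positive limit, with error $O(1/n)$ locally uniformly in $(s,\varphi)$. Since $\partial_\varphi Q_n=\pi^{-1}\operatorname{Re}(vv^*)$,
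$$\partial_\varphi\log\kappa_n^2=-|X_n|^2.$$
By Szegő's theorem [17], $\kappa_n^{-2}$ tends to the geometric mean of the symbol $1+s1_{[-\varphi,\varphi]}$, which is $e^{\varphi\delta(s)}$. Integration in $\varphi$ shows that $|X_n|^2\to\delta(s)$. Now (18) gives the asserted limit, and we may repeat the induction with $M=1+3\delta(s)$.

Let $m_0=\lceil C_0M^2\rceil$. For fixed $j$, by (14), $u=u(j,m)$ vanishes either for all $m\ge m_0$ or for none. In the latter case, for $m>m_0$,
$$\log\frac{u(j,m)}{u(j,m-1)}=\frac1{2im}\Big(|X_n|^2-e^{2im\varphi}X_n^2\frac{\bar u}u\Big)+O(M^2/m^2).$$
The same summation by parts shows that $|u|$ varies by a bounded factor. By symmetry, all values of $|u|$ in the quadrant $j,m\ge m_0$ are comparable. They are $O(\sqrt M)$, because
$$\sum_{j+m=n}|u(j,m)|^2=\frac s\pi v^*R_n^2v\le\sum_{l\le n}|X_l|^2=(\delta(s)+o(1))n.$$
Finally, if $1\le j\le m_0\le m$, then (14) and symmetry give $|u(j,m)-u(j-1,m)|\le\sqrt M$. At most $m_0$ such steps reach the remaining indices with $n\ge2m_0$, up to symmetry. □

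The main estimate extends this information to complex $s$.

**Proposition 3.3.** *Let $2\le p<\infty$, $1\le\Lambda\le r$, $0<|s|\le r$ and $\tau=|\arg s|/\pi\le2/3$. Then*
$$\|\chi(N/\Lambda)(I+sQ)^{-1}\|_p\lesssim r^{\max(0,\tau-2/p)+\varepsilon}.$$

*Proof.* A loss of $r^{O(\varepsilon)}$ is acceptable. By (8) and the $L^2$ bound, we may assume that $r$ is large and $\Lambda>r^\varepsilon$. Below, $L$ denotes a power of $\log r$ that may change from line to line. By (7) and Lemma 2.1(a), it suffices to treat
$$H_n=R_n-I+\frac s{1+s}Q_n=-\frac{s^2}{1+s}(Q_n-Q_n^2)R_n.\tag{19}$$

Using a smooth partition of unity in $(j/n,j'/n)$ and the flip symmetry, we reduce to two regions, with coordinates

- $(d,d')=(j,j')$, where $d,d'\le0.9n$;
- $(d,d')=(j,n-j')$, where $d,d'\le0.2n$.

The second change of coordinates is a composition with the flip, so it preserves operator norms. We split further by $\chi((d+1)/J)\chi((d'+1)/J')$, with dyadic $1\le J,J'\le4\Lambda$. This gives $O(\log^2r)$ blocks. Fix one, and let $G(d,d',n)$ be its whole cutoff, including $\chi(N/\Lambda)$. The function $G$ is smooth on the scales $J,J',\Lambda$. Write $\tilde H_n(d,d')$ for the entry of $H_n$, and put
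$$F(\alpha,\alpha',\beta;s)=\sum_{d,d',n}G(d,d',n)\tilde H_n(d,d')e^{-i(\alpha d-\alpha'd'+\beta n)}.$$
By Fourier inversion, the block equals $(2\pi)^{-3}\int FB\,d\alpha\,d\alpha'd\beta$, with $B$ as in (9).

*Step 1: complex $s$.* For $|\arg s|\le\pi-\varepsilon$ we have $\|H_n\|_2\lesssim1$. For each $n$, the cutoff $G$ is supported in a box of size $2J\times2J'$ and is a superposition of characters with bounded total mass. Hence
$$|F|\lesssim\Lambda\sqrt{JJ'}.\tag{20}$$

*Step 2: size for $0<s\le r^2$.* Let $J_0=\min(J,J')$. By (13) and Proposition 3.2, $|H_n(j,j')|\lesssim L/(1+|j-j'|)$. So $|F|\lesssim L\Lambda J_0$.

Suppose that $J_0>8$. The shift $(d,d',n)\mapsto(d+1,d'+1,n+2)$ increases each of $j,m,j',m'$ by one, and all four are $\gtrsim J_0$ on the block. It preserves $j-j'$. By (13), (14) and symmetry, it changes $H_n(j,j')$ by $O(LJ_0^{-1}/(1+|j-j'|))$. It changes $G$ by $O(1/J_0)$, and multiplies the exponential by $e^{-2i\tilde\beta}$. Thus $|\sin\tilde\beta||F|\lesssim L\Lambda$. For all $J_0$ we conclude that
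$$|F|\lesssim L\Lambda JJ'/K.\tag{21}$$

*Step 3: localization for $0<s\le r^2$.* Let $\Omega$ be the set on which, modulo $2\pi$,

- $\alpha$ is within $r^\varepsilon/J$ of $\pm\varphi$;
- $\alpha'$ is within $r^\varepsilon/J'$ of $\pm\varphi$;
- $\beta$ is within $r^\varepsilon/\Lambda$ of $l\varphi$ for some integer $|l|\le l_0$.

We claim that, for a suitable $l_0=l_0(\varepsilon)$,
$$|F|\lesssim r^{-20}\quad\text{outside }\Omega.\tag{22}$$

For $\alpha$ we use the structure of $Q_n-Q_n^2$, as in [19]. The doubly infinite version of (6) is an orthogonal projection. By (19), each column of $H_n$ therefore has the form
$$j\mapsto\sum_{l\notin[0,n]}\frac{\sin((j-l)\varphi)}{\pi(j-l)}\,y_l,\qquad\|y\|_{\ell^2}\le s.$$
This equals $e^{ij\varphi}g_+(j)+e^{-ij\varphi}g_-(j)$, where the $\nu$-th derivatives of $g_\pm$ are $O_\nu(sJ^{-\nu})$ on the block. If the first condition fails, each summation by parts in $d$ gains $r^{-\varepsilon}$, and (22) follows. The symmetries of $H_n$ give the same conclusion for $\alpha'$.

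For $\beta$, fix $d,d'$. Let $Y_n$ consist of $X_n$, $u(d,n-d)$, $u(d',n-d')$, $R_n(d,d)$ and their conjugates. Then $|Y_n|\lesssim L$. Call a sequence *admissible* if it is a sum of terms
$$e^{iln\varphi}g(n/\Lambda)\mu(Y_n),$$
where $l$ is an integer, $\mu$ is a monomial, and $g$ is smooth and supported where $n$, $n-d$ and $n-d'$ are comparable to $\Lambda$. The number of terms, the integers $l$, the degrees, and the derivatives of $g$ must be bounded independently of $r,s,d,d'$ and the block.

By (13), $G\tilde H_n(d,d')$ is admissible. Indeed, $j-j'$ is constant in the first region, and equals $d+d'-n\le-0.6n$ in the second. By (14) and (15), $\Lambda$ times the backward difference of $g(n/\Lambda)\mu(Y_n)$ is admissible, up to an error below any prescribed power of $1/r$. Here we replace $(1-a_n^2)^{-1/2}$ by a Taylor polynomial, using $a_n=O(Lr^{-\varepsilon})$.

Suppose that the third condition fails. Termwise summation by parts turns the Fourier sum of an admissible sequence into $r^{-\varepsilon}$ times another such sum, plus a negligible error. A bounded number of repetitions gives (22), even after summing over $d,d'$. We choose $l_0$ to exceed all the integers $|l|$ that occur.

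*Step 4: interpolation.* Let $s$ be as in the statement, with $\arg s\ge0$ by symmetry. The function $w\mapsto F(\alpha,\alpha',\beta;e^w)$ is holomorphic and satisfies (20) on the strip $0\le\operatorname{Im}w\le\pi-\varepsilon$. The half-line $(-\infty,2\log r]$ has harmonic measure $1-\tau+O(\varepsilon)\ge1/4$ at $w=\log s$. The two-constants theorem and (21) give
$$|F|\lesssim r^{O(\varepsilon)}\Lambda JJ'\,K^{\tau-1}(JJ')^{-\tau/2}.$$
Outside $\Omega$, (22) gives $|F|\lesssim r^{-3}$ in the same way. That part of $\int FB$ is bounded, by Lemma 2.1(b). The set $\Omega$ has measure $\lesssim r^{3\varepsilon}/(\Lambda JJ')$. By the same lemma, its contribution has norm
$$\lesssim r^{O(\varepsilon)}\sup_{\alpha,\alpha',\beta}\big(K/\sqrt{JJ'}\big)^{\tau-2/p}.$$
Since $1\le K/\sqrt{JJ'}\le8r$, the proof is complete. □

For the lower bound, we test the resolvent on the first and last views.

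**Proposition 3.4.** *Let $4<p\le\infty$. For every large $\Lambda$ there is $z$, with $|z|$ comparable to $\Lambda$ and $\arg z=-\pi/2+\varepsilon$, such that*
$$\|(I+zP)^{-1}\|_p\ge\Lambda^{1/2-2/p-5\varepsilon}.$$

*Proof.* Let $\ell=\log\Lambda$ and $h_N=h(\ell^2(N-\Lambda)/\Lambda)$. Put
$$f=\sum_nh_NU_{n,-\varphi/2},\qquad g=\sum_nh_Ne^{-iN\varphi}U_{n,\varphi/2}.$$
Write the argument of each ridge function as $\cos\alpha$, so that the measure becomes $(2/\pi)\sin^2\alpha\,d\alpha$ on $[0,\pi]$. Each function is a sine series divided by $\sin\alpha$. We sum that series by parts, and near $0$ and $\pi$ its derivative. With $L$ a power of $\ell$, this gives
$$|f|\lesssim L\Lambda^2(1+\Lambda\alpha)^{-4},\qquad|g|\lesssim L\Lambda(1+\Lambda|\alpha-\varphi|)^{-2}.$$
Hence
$$\|f\|_{p'}\|g\|_p\lesssim L^2\Lambda^{3/p-1}\Lambda^{1-1/p}=L^2\Lambda^{2/p}.\tag{23}$$

Let $z=\Lambda e^w/c$ and $F(w)=\langle(I+zP)^{-1}g,f\rangle$. This function is holomorphic and $O(\Lambda)$ for $|\operatorname{Im}w|\le\pi/2$. On $\mathcal V_n$ the resolvent is $R_n$ with $s=e^w\Lambda/N$, which is $e^w(1+O(\ell^{-2}))$ when $h_N\ne0$. For real $w$, (16) gives
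$$F(w)=\frac\pi{2ie^w\Lambda\sin\varphi}\sum_nh_N^2\big(X_n^2-e^{-2iN\varphi}\bar X_n^2\big).$$
We have $\sum h_N^2\sim\Lambda\ell^{-2}\int h^2$ and $\sum h_N^2e^{-2iN\varphi}=O(1)$. By Proposition 3.2,
$$F(w)=\ell^{-2}\big(C(w)\Lambda^{i\delta(e^w)}+o(1)\big)\tag{24}$$
locally uniformly on $\mathbf R$, where $C$ is continuous and nowhere zero.

Let $\Sigma$ be the segment $\operatorname{Im}w=-\pi/2+\varepsilon$, $|\operatorname{Re}w-w_0|\le\sqrt{2/\varepsilon}$. Fix a real $w_0$ so large that $\arg(1+e^w)\le-\pi/2+2\varepsilon$ on $\Sigma$. By (24) and the bound $F=O(\Lambda)$,
$$\Big|\int_{\mathbf R}F(w)\,\Lambda^{-i\delta(e^w)-\varepsilon(w-w_0)^2}dw\Big|\gtrsim\ell^{-5/2}.$$
Move the contour to the line containing $\Sigma$. There $|\Lambda^{-i\delta(e^w)}|=\Lambda^{\arg(1+e^w)/\pi}\le1$, so the part outside $\Sigma$ is $O(\Lambda^{-1+3\varepsilon})$. On $\Sigma$, the factor multiplying $F$ is at most $\Lambda^{-1/2+(2/\pi+\pi^2/4)\varepsilon}$ in modulus. Therefore $\max_\Sigma|F|\ge\Lambda^{1/2-4\varepsilon}$ for large $\Lambda$. Now apply (23). □

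## 4 Convergence and Divergence of the SART

The estimates of § 3 do not decide convergence for $4/3\le p\le4$. For that range we magnify the centre of the disc, following the transplantation method used for eigenfunction expansions [14]. We keep $\varphi<\pi$ until the main theorem.

Identify $f\in\mathcal V_n$ with the trigonometric polynomial $\theta\mapsto\sqrt N\langle f,U_{n,\theta}\rangle$. By (5), this is an isometry into $L^2(d\theta/2\pi)$, with frequencies $-n,-n+2,\dots,n$. Let $q(\theta)=\cos\varphi-\cos2\theta$. Then $Q_n$ is the compression of multiplication by $1_{\{q<0\}}$. Slepian's operator [9] is
$$\mathcal L_n\psi=\bar n^{-2}(q\psi')'+q\psi,\qquad\bar n^2=n(n+2).$$
It preserves $\mathcal V_n$, since the coefficients of $e^{\pm i(n+2)\theta}$ cancel. It is symmetric both on the circle and on $\{q<0\}$, so it commutes with $Q_n$. We choose a joint orthonormal eigenbasis of real functions, each even or odd in $\theta$.

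For $0<\nu<1+\cos\varphi$, define $\theta_\nu\in(\varphi/2,\pi/2)$ by $q(\theta_\nu)=\nu$, and put
$$\Gamma(\nu)=2\int_{\varphi/2}^{\theta_\nu}\sqrt{\nu/q-1}\,d\theta.\tag{25}$$
This function is strictly increasing, and the substitution $q=\nu t$ shows that it is smooth. Eigenvalue asymptotics of the following kind go back to [9]. We include a proof of the form we need.

**Lemma 4.1.** *Let a basis function have eigenvalues $\lambda$ for $Q_n$ and $\nu$ for $\mathcal L_n$. Then $\lambda=e^{-n\Gamma(\nu)+o(n)}$, uniformly for $\nu$ in compact subsets of $(0,1+\cos\varphi)$.*

*Proof.* By symmetry, it suffices to study $(q\psi')'=\bar n^2(\nu-q)\psi$ on $[0,\pi/2]$. Comparing orders of vanishing shows that $\psi(\varphi/2)\ne0$. Normalize this value to $1$. Sonin's function and its derivative are
$$\mathcal E=\psi^2+\frac{q\psi'^2}{\bar n^2(q-\nu)},\qquad\mathcal E'=-\frac{q'(2q-\nu)\psi'^2}{\bar n^2(q-\nu)^2}.$$
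So $\mathcal E$ increases on $[0,\varphi/2]$ and decreases on $(\theta_\nu,\pi/2]$. On the first interval, $|\psi|\le1$, and integrating the equation gives $|\psi'|\lesssim n^2$. Thus $\int_{q<0}\psi^2=e^{o(n)}$.

On $(\varphi/2,\theta_\nu)$ the function $\psi$ is positive and increasing. With $y=q\psi'/(\bar n\psi)$ and $Y=\sqrt{q(\nu-q)}$, we have
$$y'=\bar n(Y^2-y^2)/q.$$
Initially $y<Y$, and this persists while $Y$ increases. Also $0\le y\le\max Y$ throughout. Hence $y/q\lesssim q^{-1/2}$. The equation
$$(y-Y)'=-\bar n\,\frac{y+Y}q\,(y-Y)-Y'$$
shows that $y-Y\to0$ in the interior. Since $(\log\psi)'=\bar ny/q$, dominated convergence gives $\psi(\theta_\nu)=e^{n\Gamma(\nu)/2+o(n)}$. Moreover, $|\psi'(\theta_\nu)|\lesssim n\psi(\theta_\nu)$.

On $[\theta_\nu,\theta_\nu+\eta]$, Gronwall's inequality bounds the growth of $(\psi,q\psi'/\bar n)$ by $e^{Cn\eta}$. Afterwards $\mathcal E$ decreases. Since $\eta>0$ is arbitrary, $\max|\psi|=e^{n\Gamma(\nu)/2+o(n)}$. Finally, $\|\psi\|_2\le\max|\psi|\le\sqrt N\|\psi\|_2$ and $\lambda=\int_{q<0}\psi^2/\int\psi^2$. □

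**Proposition 4.2.** *Let $\mathcal M$ be the set of $\rho e_\theta$ with $0<q(\theta)<1+\cos\varphi$ and $\rho\Gamma(q(\theta))>1$. For $f,g\in C_c^\infty(\mathbf R^2)$, put $\ell=\log k$ and $f_\ell(x)=\ell f(\ell x)$, and likewise for $g$. Then*
$$\lim_{k\to\infty}\langle S_kf_\ell,g_\ell\rangle=\lim_{k\to\infty}\langle T_kf_\ell,g_\ell\rangle=\frac1{4\pi^3}\int_{\mathcal M}\hat f\,\overline{\hat g}\,d\xi.\tag{26}$$

*Proof.* The component of $f_\ell$ in $\mathcal V_n$ is
$$\psi_n(\theta)=\frac{\sqrt N}{\pi\ell}\int_{\mathbf R^2}f(y)U_n(y\cdot e_\theta/\ell)\,dy.$$
Let $n/\ell\to\rho>0$ with $n$ of fixed parity. Since $U_n(t)=\cos(n\pi/2-N\arcsin t)/\sqrt{1-t^2}$,
$$i^{-n}\sqrt\ell\,\psi_n(\theta)\to\pi^{-1}\sqrt\rho\,\hat f_\pm(\rho e_\theta).$$
Here $f_+$ and $f_-$ are the even and odd parts of $f$, for even and odd $n$ respectively. For each parity, regard the left side as a step function of $\rho$ with steps $2/\ell$. By Parseval's identity, the total squared norm for the measure $d\rho\,d\theta/4\pi$ is $\pi^{-1}\int|f|^2$, both before and after the limit. So the convergence holds in $L^2$.

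On $\mathcal V_n$, let $A_n$ be $(I-\omega cQ_n/N)^k$ or $(I+kcQ_n/N)^{-1}$. Extend $A_n$ and $\mathcal L_n$ by zero to the functions whose frequencies have the given parity. The $A_n$ are contractions. It remains to show that, for fixed $\rho$, they tend strongly to multiplication by $1_{\mathcal M}(\rho e_\theta)$.

For large $n$ we have $0\le A_n\le2(I-Q_n)+o(1)$ on $\mathcal V_n$. Hence $A_n\psi\to0$ if $\psi$ is supported in $\{q<0\}$.

The $\mathcal L_n$ are uniformly bounded and tend strongly to multiplication by $q$, which has no eigenvalues. So their spectral projections for intervals converge strongly. Take a compact interval in $(0,1+\cos\varphi)$ on which $\rho\Gamma\ne1$. For $\nu$ in this interval, Lemma 4.1 gives $k\lambda/N=k^{1-\rho\Gamma(\nu)+o(1)}$. The corresponding eigenvalues of $A_n$ tend uniformly to $1$ if $\rho\Gamma>1$, and to $0$ otherwise. The functions treated so far span a dense subspace, which proves the claim. □

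We use Fefferman's theorem [13] in its local form; see also [20, § 1.2]. If a measurable planar set coincides near some point with one side of a smooth arc of non-zero curvature, then its indicator is not a Fourier multiplier of $L^p(\mathbf R^2)$ for any $p\in(1,\infty)\setminus\{2\}$.

**Corollary 4.3.** *If $1\le p\le\infty$ and $p\ne2$, then $\|S_k\|_p\to\infty$ and $\|T_k\|_p\to\infty$.*

*Proof.* By interpolation, we may assume $1<p<\infty$. The product $\|f_\ell\|_p\|g_\ell\|_{p'}$ is constant for large $\ell$. By (26), a bounded subsequence would make $1_{\mathcal M}$ an $L^p$ multiplier.

For $\varphi/2<\theta<\pi/2$, the boundary of $\mathcal M$ is $\rho=1/\gamma(\theta)$, where $\gamma=\Gamma\circ q$. Suppose that this arc is straight. Since $\gamma\to0$ at $\varphi/2$, we then have $\gamma=C\sin(\theta-\varphi/2)$ with $C>0$. So $\gamma'$ has a positive limit at $\pi/2$. But for $\eta=\pi/2-\theta\to0$,
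$$\gamma'(\theta)=2\sin2\theta\int_{\varphi/2}^\theta\frac{dt}{\sqrt{2q(t)(\cos^2t-\cos^2\theta)}}=O\Big(\eta\log\frac1\eta\Big).$$
Thus the arc has a point of non-zero curvature, and Fefferman's theorem applies. □

Let $\sigma(p)=\max(0,|1-2/p|-1/2)$.

**Proposition 4.4.** *For $1\le p\le\infty$ and $k\ge1$, we have $\|S_k\|_p\lesssim k^{\sigma(p)+\varepsilon}$ and $\|T_k\|_p\lesssim k^\varepsilon$.*

*Proof.* First let $2\le p<\infty$. Both operators have the form $\Psi(Q/N)$. For $S_k$, take $\Psi(\zeta)=(1-\omega c\zeta)^k$ and $\vartheta=\pi/2$. For $T_k$, take $\Psi(\zeta)=(1+kc\zeta)^{-1}$ and $\vartheta=\pi$. For a small fixed $\eta$, the function $\Psi$ is holomorphic and bounded, uniformly in $k$, on
$$\{|\zeta|<\eta/k\}\cup\{|\zeta|<\eta,\ |\arg\zeta|<\vartheta-\varepsilon/2\}.$$
On the first set, $\Psi(\zeta)-1=O(k|\zeta|)$.

We estimate $\chi(N/\Lambda)(\Psi(Q/N)-I)$ for dyadic $\Lambda\ge1$. Fix a large $\Lambda_0$. The terms with $\Lambda\le\Lambda_0$ are bounded by (8). The others equal
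$$\frac1{2\pi i}\oint\big(\Psi(\lambda/N)-1\big)\,\chi(N/\Lambda)(I-Q/\lambda)^{-1}\,\frac{d\lambda}\lambda.$$
For $\Lambda_0<\Lambda\le\Lambda_0k$, we integrate over the boundary of
$$\{|\lambda|<1/k\}\cup\{|\lambda|<2\|Q\|_p,\ |\arg\lambda|<\vartheta-\varepsilon\}.$$
Cut off the scalar factor smoothly to $1/4\le N/\Lambda\le4$. By Cauchy's estimates and Lemma 2.1(a), it is then a uniformly bounded multiplier. On the outer arc, the resolvent is bounded by the Neumann series. Elsewhere $s=-1/\lambda$ satisfies $|s|\le k$ and $|\arg s|\le\pi-\vartheta+\varepsilon$. Proposition 3.3, with $r=\Lambda_0k$, bounds the term by a constant times
$$k^{\max(0,\,1-\vartheta/\pi-2/p)+O(\varepsilon)}.$$
There are $O(\log2k)$ such terms.

For $\Lambda>\Lambda_0k$, integration over $|\lambda|=2\|Q\|_p$ gives the summable bound $O(k/\Lambda)$. This proves the result for $2\le p<\infty$. For $p=\infty$, apply (8) to each term with a large even exponent. Duality gives $p<2$. □

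We can now state the main theorem. Let $\mathcal X_p=L^p(D)$ for $p<\infty$, and $\mathcal X_\infty=C(\bar D)$.

**Theorem 4.5.** *Consider the SART (1) with exact data on the disc. Let $0<\omega<2$ and $1\le p\le\infty$.*

*(i) The iterates converge to $f$ in $\mathcal X_p$ for all $f,f^{(0)}\in\mathcal X_p$ if and only if $\varphi=\pi$ or $p=2$. In every other case, there is $f\in\mathcal X_p$ whose iterates from $f^{(0)}=0$ are unbounded.*

*(ii) If $\varphi<\pi$, then*
$$\max_{0\le l\le k}\|S_l\|_p=k^{\sigma(p)+o(1)},\qquad\sigma(p)=\max\Big(0,\ \Big|1-\frac2p\Big|-\frac12\Big).$$
*In particular, for some continuous image $f\ge0$ and $f^{(0)}=0$,*
$$\limsup_{k\to\infty}\frac{\log\|f^{(k)}-f\|_\infty}{\log k}=\frac12,$$
*and no bounded image gives a larger value.*

*(iii) If $\varphi<\pi$, then $\|T_k\|_p=k^{o(1)}$, but $\|T_k\|_p\to\infty$ for $p\ne2$.*

*Proof.* (i) The eigenvalues of $P$ on each $\mathcal V_n$ lie in $(0,1]$, so $S_k$ tends to zero on polynomials. By density and the uniform boundedness principle, convergence on $\mathcal X_p$ is equivalent to $\sup_k\|S_k\|_p<\infty$, and otherwise some orbit is unbounded. The bound holds for $p=2$. By Corollary 4.3, it fails when $\varphi<\pi$ and $p\ne2$.

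For $\varphi=\pi$, the operator $S_k=(1-\omega/N)^k$ is a smooth multiplier of the kind familiar from summability theory on the disc [21]. By (8), Lemma 2.1(a) and Cauchy's estimates, there is $c_1>0$ such that
$$\|\chi(N/\Lambda)S_k\|_p\lesssim e^{-c_1k/\Lambda}\quad(\Lambda\le k),\qquad\|\chi(N/\Lambda)(S_k-I)\|_p\lesssim k/\Lambda\quad(\Lambda>k).$$
Both bounds have uniformly bounded sums over dyadic $\Lambda$. The operator $\sum_{\Lambda\le k}\chi(N/\Lambda)$ is a dilate of one fixed smooth cutoff, so it is also uniformly bounded. Hence $\sup_k\|S_k\|_p<\infty$.

(ii) Proposition 4.4 gives the upper bound. Since $S_0=I$, duality reduces the lower bound to $p>4$. Take $\Lambda=k/\log^2k$, and choose $z$ by Proposition 3.4. In (3), both $|1-t|$ and $1-|t|$ are comparable to $1/\Lambda$. By the upper bound, the terms with $l>k$ have total norm $o(1)$. Therefore
$$\Lambda^{1/2-2/p-5\varepsilon}\le\|(I+zP)^{-1}\|_p\lesssim\max_{l\le k}\|S_l\|_p.$$

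For $p=\infty$, choose $\varepsilon_k\to0$ so slowly that $k^{-1/2+\varepsilon_k}\|S_k\|_\infty$ is unbounded. The uniform boundedness principle yields a real continuous $f$ with the stated growth. Since $S_k1=(1-\omega)^k$, we may add a constant to make $f\ge0$.

(iii) This follows from Corollary 4.3, Proposition 4.4 and $\|T_k\|_2=1$. □

## 5 Discussion and Conclusion

Theorem 4.5 is consistent with [2], because all norms are equivalent on a fixed grid. It shows which bounds can survive refinement. If discretized operators $P_h$ tend strongly to $P$ in $L^2$, then testing on polynomials gives $\liminf_h\|(I-\omega P_h)^k\|_p\ge\|S_k\|_p$. So for a limited angular range and $p\ne2$, no bound is uniform in both the grid and $k$.

The divergence has two sources. Corollary 4.3 comes from the centre of the disc, and its proof gives no rate. The polynomial growth is detected at the rim. In Proposition 3.4, an error concentrated along a ray of the last view is amplified near the point where a ray of the first view touches the disc. We have not determined the factor $k^{o(1)}$, and the lower bound in (ii) concerns the largest error in the first $k$ steps. Other domains, view-by-view updates and positivity constraints are not covered.

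In conclusion, for exact parallel-beam data on a disc, the SART is stable in every $L^p$ when the angular range is complete, and only in $L^2$ when an interval of angles is missing. In the latter case, the growth exponent $\sigma(p)$ depends neither on the size of the missing interval nor on the relaxation parameter.

## References

[1] A. H. Andersen and A. C. Kak, "Simultaneous algebraic reconstruction technique (SART): a superior implementation of the ART algorithm," *Ultrasonic Imaging*, vol. 6, pp. 81–94, 1984.

[2] M. Jiang and G. Wang, "Convergence of the simultaneous algebraic reconstruction technique (SART)," conference version, 2001; *IEEE Trans. Image Processing*, vol. 12, pp. 957–961, 2003.

[3] A. van der Sluis and H. A. van der Vorst, "SIRT- and CG-type methods for the iterative solution of sparse linear least-squares problems," *Linear Algebra Appl.*, vol. 130, pp. 257–303, 1990.

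[4] Y. Censor and T. Elfving, "Block-iterative algorithms with diagonally scaled oblique projections for the linear feasibility problem," *SIAM J. Matrix Anal. Appl.*, vol. 24, pp. 40–58, 2002.

[5] H. Bialy, "Iterative Behandlung linearer Funktionalgleichungen," *Arch. Rational Mech. Anal.*, vol. 4, pp. 166–176, 1959.

[6] S. Maretzke, "Generalized SART methods for tomographic imaging," arXiv:1803.04726, 2018.

[7] M. E. Davison, "The ill-conditioned nature of the limited angle tomography problem," *SIAM J. Appl. Math.*, vol. 43, pp. 428–448, 1983.

[8] A. K. Louis, "Incomplete data problems in x-ray computerized tomography I," *Numer. Math.*, vol. 48, pp. 251–262, 1986.

[9] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case," *Bell System Tech. J.*, vol. 57, pp. 1371–1430, 1978.

[10] M. Beckmann, P. Maass, and J. Nickel, "Error analysis for filtered back projection reconstructions in Besov spaces," arXiv:2004.06618, 2020.

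[11] F. Schöpfer, A. K. Louis, and T. Schuster, "Nonlinear iterative methods for linear ill-posed problems in Banach spaces," *Inverse Problems*, vol. 22, pp. 311–329, 2006.

[12] J. A. Barceló and A. Córdoba, "Band-limited functions: $L^p$-convergence," *Trans. Amer. Math. Soc.*, vol. 313, pp. 655–669, 1989.

[13] C. Fefferman, "The multiplier problem for the ball," *Ann. of Math.*, vol. 94, pp. 330–336, 1971.

[14] C. E. Kenig, R. J. Stanton, and P. A. Tomas, "Divergence of eigenfunction expansions," *J. Funct. Anal.*, vol. 46, pp. 28–44, 1982.

[15] B. F. Logan and L. A. Shepp, "Optimal reconstruction of a function from its projections," *Duke Math. J.*, vol. 42, pp. 645–659, 1975.

[16] G. B. Folland, "Spherical harmonic expansion of the Poisson–Szegő kernel for the ball," *Proc. Amer. Math. Soc.*, vol. 47, pp. 401–408, 1975.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

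[18] P. Deift, A. Its, and I. Krasovsky, "Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher–Hartwig singularities," *Ann. of Math.*, vol. 174, pp. 1243–1299, 2011.

[19] S. Karnik, J. Romberg, and M. A. Davenport, "Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 55, pp. 97–128, 2021.

[20] J. Parcet, M. de la Salle, and E. Tablate, "The local geometry of idempotent Schur multipliers," arXiv:2312.02895, 2023.

[21] Y. Xu, "Summability of Fourier orthogonal series for Jacobi weight on a ball in $\mathbf R^d$," *Trans. Amer. Math. Soc.*, vol. 351, pp. 2439–2458, 1999.
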